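# Sharp Limits of Guaranteed Performance for Sampled Stochastic Navigation Filters on $\mathbb{SE}_2(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the guaranteed performance of the navigation filter of Hashim, Abouheaf, and Abido survives sampling with period $h$. The setting is a fixed finite horizon, white Gaussian inertial noise, exact features at every sample, and funnels that are never reset and exclude attitude errors of $180^\circ$. The discrete filter leaves its funnels with probability $\exp(-(\kappa/(16\nu)+o(1))\ln^2(1/h))$. Here $\kappa$ is the position gain, and $\nu>0$ is the largest intensity with which gyroscope noise enters the position error. The adaptive attitude channel alone fails with probability $\exp(-\Theta(h^{-1/9}))$. For constant funnels, we then give an exact integral test for the rates attainable by redesigns with the same prediction step, corrections independent of $h$, and a memoryless attitude correction. No such design attains $\exp(-c/(h\ln^2(1/h)))$ for all small $h$. A doubly exponential barrier attains this exponent up to any positive power of $\ln\ln(1/h)$.

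## I. Introduction

A vehicle navigating without GPS has to recover its attitude, position, and velocity from an inertial measurement unit (IMU) and observed features. Geometric observers on $\mathbb{SE}_2(3)$ respect the structure of this problem [1], [2]. The filter of Hashim, Abouheaf, and Abido [1] also aims to confine the attitude and position errors to user-specified funnels despite Brownian IMU noise. Like prescribed performance and funnel control [3], [4], it uses a correction that becomes infinite at the funnel boundary. The guarantee in [1] is stated in continuous time. The discrete algorithm, which is the one a vehicle runs, is supported by experiments.

Noise and sampling are well understood separately. Sufficiently singular barriers give almost sure safety under Brownian noise in continuous time [5]. Without such noise, funnels survive fast sampling [6] and explicit Euler discretization with a small step [7].

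When both are present, upper bounds on exit probabilities are available for discrete-time barrier controllers, including on Lie groups [8]. Numerical analysis provides weak errors for killed diffusions [9] and domain-preserving implicit schemes [10]. It also shows that explicit schemes can overshoot under steep drifts [11]. To our knowledge, neither the sharp failure probability of a sampled prescribed performance filter nor the best probability attainable by changing its barrier has been published.

Put $L=\ln(1/h)$. For the finite-horizon model of Section III, with exact features and an attitude funnel that excludes half-turns, we prove the following.

1. The attitude channel of [1, Algorithm 1] fails with probability $\exp(-\Theta(h^{-1/9}))$.
2. Unless the vehicle stays at the feature centroid, the complete algorithm fails with the much larger probability $\exp(-(\kappa/(16\nu)+o(1))L^2)$, with $\nu$ explicit.
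3. For constant funnels, consider $h$-independent designs with a memoryless attitude correction. Under a mild regularity condition on $r$, one of them attains failure probability $\exp(-r(L)^2/h)$ if and only if
$$\int^\infty \frac{r(s)}{\ln(1/r(s))}\,ds<\infty .$$

The first two results concern the full nonlinear algorithm, including its adaptation and velocity feedback, with the funnel reset inactive (Remark 1).

Section II collects notation and probabilistic tools. Section III sets up the sampled problem, and Section IV defines failure. Section V proves the first two results, Section VI proves the third, and Section VII concludes.

## II. Preliminary Material

We write $|\cdot|$ for the Euclidean norm, $[x]_\times y=x\times y$, and $\mathbf{vex}$ for the inverse of $[\cdot]_\times$. Distance on $\mathbb{SO}(3)$ is the rotation angle. The horizon $T$ is fixed, $t_k=kh$, and $N=\lfloor T/h\rfloor$. For a sequence, $\delta x=x_{k+1}-x_k$, and the time index is often omitted.

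Positive constants $c,C$ may change between lines and depend on the fixed data, but not on $h$ or $k$. The relation $x\asymp y$ means $cy\le x\le Cy$. The period $h$ is always sufficiently small.

Let $n_k=(\zeta_k,\eta_k)\in\mathbb R^3\times\mathbb R^3$ be independent standard Gaussian vectors, and let $\mathcal F_k=\sigma(n_0,\dots,n_{k-1})$. Put $\langle n\rangle=1+|n|^2$. Since $\mathbb E\exp(|n_k|^2/4)=8$,
$$\mathbb P\{|n_k|>x\}\le 8\exp(-x^2/4).\tag{1}$$
The next two lemmas are standard.

**Lemma 1.** Let $\theta,\omega>0$. Let $x_k\in\mathbb R^6$ and $s_k\in[0,1/(4\theta)]$ be $\mathcal F_k$-measurable. With probability at least $1-\exp(-\theta\omega)$, for all $k$,
$$\sum_{j<k}\big(x_j^\top n_j+s_j\langle n_j\rangle\big)\le \omega+\sum_{j<k}\Big(\frac{\theta|x_j|^2}{2(1-2\theta s_j)}+10s_j\Big).$$

*Proof.* For $0\le s\le1/4$, Gaussian integration gives
$$\mathbb E\exp(x^\top n+s\langle n\rangle)\le\exp\big(|x|^2/(2-4s)+10s\big).$$
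Apply the maximal inequality to the resulting nonnegative supermartingale. ∎

In applications, $x_k$ and $s_k$ are set to zero whenever the stated conditions on the current state do not hold.

**Lemma 2** (entropy inequality [12, Appendix 1]). Let $\mu_k$ be bounded and $\mathcal F_k$-measurable. Let $\tilde{\mathbb P}$ be the law under which $n_k^\circ=(\zeta_k^\circ,\eta_k)=(\zeta_k-\mu_k,\eta_k)$, $k<N$, are independent standard Gaussian vectors. Every event with $\tilde{\mathbb P}(\mathcal E)>0$ satisfies
$$\ln\mathbb P(\mathcal E)\ge-\frac{\ln2+\frac12\tilde{\mathbb E}\sum_k|\mu_k|^2}{\tilde{\mathbb P}(\mathcal E)} .$$

## III. Problem Formulation

The true motion is a fixed smooth solution on $[0,T]$ of
$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g .$$
Averaging the Brownian noise of [1] over one period leads to the IMU model
$$\Omega_m=\Omega(t_k)+h^{-1/2}Q\zeta_k,\qquad a_m=a(t_k)+h^{-1/2}Q_a\eta_k,$$
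where $Q,Q_a$ are constant positive diagonal matrices. As in [1, Theorem 1], at least three noncollinear features $p_j$ are measured exactly, $y_j=R^\top(p_j-P)$. They are available at every $t_k$.

### A. Estimates and Errors

For positive weights $\mathsf s_j$, let $p_c$ be the weighted centroid of the features. Put
$$M=\sum_j\mathsf s_j(p_j-p_c)(p_j-p_c)^\top,\qquad \bar M=\mathrm{Tr}\{M\}\mathbf I-M,\qquad \ell(t)=p_c-P(t).$$
The matrix $\bar M$ is positive definite. For an estimate $(\hat R,\hat P,\hat V)$, let $Y=\hat RR^\top$. The errors and the innovation of [1], all computable from the features, are
$$e_0=\tfrac14\mathrm{Tr}\{M(\mathbf I-Y)\},\qquad z=(e_1,e_2,e_3)^\top=p_c-\hat P-Y\ell,$$
$$\Upsilon=\tfrac12\mathbf{vex}(MY^\top-YM).$$
If $\mathsf q$ is the vector part of a unit quaternion of $Y$, then
$$e_0=\tfrac12\mathsf q^\top\bar M\mathsf q,\qquad e_0(\exp(-[x]_\times)Y)=e_0(Y)+\tfrac12\Upsilon^\top x+O(|x|^2).\tag{2}$$

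### B. Update and Prediction

Given corrections $w_\Omega,w_V,w_a$, put $S(u)=\exp(-u[w_\Omega]_\times)$ and $G(u)=\exp(u[\Omega_m]_\times)$. Written out, the two matrix exponentials of [1, Algorithm 1] give the update
$$\begin{aligned}\hat R^+&=S(h)\hat R,\\ \hat P^+&=S(h)\hat P-\int_0^hS(u)(w_V+uw_a)\,du,\\ \hat V^+&=S(h)\hat V-\int_0^hS(u)w_a\,du,\end{aligned}\tag{3}$$
and the prediction
$$\begin{aligned}\hat R_{k+1}&=\hat R^+G(h),\\ \hat P_{k+1}&=\hat P^++h\hat V^++\hat R^+\int_0^h(h-u)G(u)a_m\,du,\\ \hat V_{k+1}&=\hat V^++\hat R^+\int_0^hG(u)a_m\,du .\end{aligned}\tag{4}$$
Expanding $G$ yields, uniformly in the state and the noise,
$$\begin{aligned}Y_{k+1}&=Y^+(\mathbf I+\sqrt h[RQ\zeta]_\times)+O(h\langle n\rangle),\\ e_{0,k+1}&=e_0^++\sqrt h\,\alpha^\top\zeta+O(h\langle n\rangle),\\ z_{k+1}&=z^+-h\hat V^++\sqrt h\,\Gamma(t_k,Y^+)\zeta+O(h\langle n\rangle),\\ \hat V_{k+1}&=\hat V^++\sqrt h\,\hat R^+Q_a\eta+O(h\langle n\rangle),\end{aligned}\tag{5}$$
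where
$$\alpha=-\tfrac12Q(\hat R^+)^\top\Upsilon^+,\qquad \Gamma(t,Y)=Y[\ell(t)]_\times R(t)Q .$$
We denote the $i$th row of $\Gamma$ by $\Gamma_i$.

## IV. Guaranteed Performance under Sampling

Let $\rho_0,\dots,\rho_3$ be smooth positive funnel radii on $[0,T]$. The *gaps* are $d_i=\rho_i-|e_i|$.

**Assumption 1.** The initial estimate is fixed and has positive gaps, and $\max_t\rho_0(t)<\frac12\lambda_{\min}(\bar M)$.

By (2), the closed attitude funnel is then an ellipsoid inside $|\mathsf q|<1$. Its rotations have angle at most some $\vartheta<\pi$, and $\Upsilon$ vanishes on it only at $Y=\mathbf I$. In particular, $|\Upsilon|$ and $|\alpha|$ are bounded below near its boundary.

**Definition 1.** A filter *fails* if some gap of $(\hat R_k,\hat P_k)$ is nonpositive at a step $k\le N$. The probability of failure is $\mathcal P(h)$. When the attitude recursion is autonomous, $\mathcal P_R(h)$ is the failure probability of that recursion run alone.

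The transformed errors of [1] and their derivatives are
$$E_i=\operatorname{artanh}(e_i/\rho_i),\qquad \Delta_i=\frac{\rho_i}{\rho_i^2-e_i^2}\asymp\frac1{d_i}\asymp\exp(2|E_i|).$$
For $i=1,2,3$, put $f_i=E_i\Delta_i$, $\beta_i=k_a+k_b\Delta_i$, and $b_i=\beta_if_i$. With $v=\hat R^\top\Upsilon$ and $K=\frac18(e_0+2)\Delta_0^2\exp(E_0)$, the corrections of [1, Algorithm 1] are
$$\begin{aligned}w_\Omega&=-\Delta_0\hat R\Big(k_w(E_0+1)\mathbf I+\frac{e_0+2}{4(e_0+1)}\mathrm{diag}(\hat\sigma)\Big)v,\\ w_V&=[p_c]_\times w_\Omega-\kappa f-k_Pz,\qquad w_a=-g-b,\\ \hat\sigma_{k+1}&=(1-hk_\sigma\gamma)\hat\sigma_k+h\gamma K\,\mathrm{diag}(v)v .\end{aligned}\tag{6}$$
All gains are positive. In the notation of [1], $\kappa=k_v/\varepsilon$, $k_b=k_ak_v/\mu$, and $k_P=\ell_P$. The entries of $\hat\sigma$ are initially nonnegative, and they remain so.

**Remark 1.** Line 16 of [1, Algorithm 1] prints the last argument of the correction matrix as $0$. We use $1$, as the continuous filter does, since otherwise the iterates leave $\mathbb{SE}_2(3)$. We evaluate all corrections at the current predicted estimate. We also start with an update, which moves the initial estimate by $O(h)$.

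In [1], $\rho_i=\delta_i\xi_i$ with design constants $\delta_i$, and lines 9–11 enlarge $\xi_i$ if $e_i>\xi_i$. We omit this reset. If all $\delta_i\le1$, it never acts before failure. If some $\delta_i>1$, the next lemma shows that the prescribed bound $\xi_i$ is exceeded with a probability that does not even tend to zero.

**Lemma 3.** Consider (3), (4), (6) under Assumption 1, and let $0<t_*<T$. Let $Y(t)$, $0\le t\le t_*$, be a smooth curve strictly inside the attitude funnel, starting at the initial error. Let $\sigma(t)$ solve the continuous adaptation law along it. Let $z_*$ lie strictly inside the position funnel at $t_*$, and fix a neighborhood of $(Y(t_*),\sigma(t_*),z_*,0)$. With probability bounded away from zero, $(Y,\hat\sigma,z,\hat V)$ is in that neighborhood at step $\lfloor t_*/h\rfloor$, with no earlier failure.

*Proof.* We use two classical facts about diffusions with smooth coefficients, localized to a compact tube.

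- A Markov chain converges weakly to the diffusion if, uniformly, its increments have the diffusion's mean and covariance up to $o(h)$ and third absolute moments $o(h)$ [13, Section 11.2].
- A Stratonovich diffusion stays with positive probability in any uniform neighborhood of a trajectory obtained by replacing its noise with a smooth input [14].

On compact subsets of the funnels, (4) is an exact flow with the noise held constant, and (3) is a step of size $O(h)$. The first fact therefore applies. The limit is the Stratonovich system
$$\dot{\hat R}=\hat R[\Omega_m]_\times-[w_\Omega]_\times\hat R,\qquad \dot{\hat P}=\hat V-[w_\Omega]_\times\hat P-w_V,$$
$$\dot{\hat V}=\hat Ra_m-[w_\Omega]_\times\hat V-w_a,$$
together with the adaptation law.

Choose a smooth curve $z(t)$ inside the funnel from the initial error to $z_*$. The first equation determines $\Omega_m$, the second determines $\hat V$, and the third determines $a_m$. The endpoint derivatives of $z$ can be chosen so that $\hat V(0)=\hat V_0$ and $\hat V(t_*)=0$. Since $Q$ and $Q_a$ are invertible, this trajectory comes from a smooth input. The second fact and the portmanteau theorem finish the proof. ∎

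We also use the following *last-step principle*. Suppose that, with probability at least $p_1$, the filter reaches a step $k<N$ at which the conditional probability of failing at $k+1$ is at least $p_2$. Stopping at the first such step shows that it fails with probability at least $p_1p_2$.

## V. Failure Probability of the Stochastic Navigation Filter

### A. Attitude

**Lemma 4.** Under Assumption 1, there are $m_0,c_0>0$ such that the following holds for $m_0\le m\le c_0h^{-1/9}$. With probability at least $1-Ch^{-1}\exp(-cm)$, the attitude recursion of (3), (4), (6) satisfies
$$d_{0,k}\ge cm^{-4},\qquad |w_{\Omega,k}|\le Cm^5\qquad(k\le N).$$

*Proof.* Drop the channel index $0$. We modify the Lyapunov function of [1] and replace the noise level in it by the artificial value $m$:
$$H=\Phi(t,e)+\frac{|\hat\sigma-m\mathbf 1|^2}{2\gamma},\qquad \Phi(t,e)=1+\int_0^e(1+u)\Delta(t,u)\exp(E(t,u))\,du .$$
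Differentiation gives
$$\Phi\asymp d^{-1/2},\qquad |\partial_t\Phi|+\partial_e\Phi\le Cd^{-3/2},\qquad |\partial_e^2\Phi|\le Cd^{-5/2}.$$
Put $B=1+2/\gamma+T(k_\sigma+1)$. For large $m_0$, the initial value of $H$ is at most $2m^2/\gamma$.

Consider a step with $H\le Bm^2$ and $|n|^2\le m$. Then $d\ge cm^{-4}$, $|\hat\sigma|\le Cm$, and $|w_\Omega|\le Cm/d$. By (2) and (5), $|\delta d|/d\le C\sqrt{hm^9}$, which is at most $1/2$ for small $c_0$. Taylor's formula and (6) give
$$\delta\Phi\le-hK\sum_j\hat\sigma_jv_j^2+\sqrt h\,\partial_e\Phi\,\alpha^\top\zeta+Cd^{-5/2}\big(h^2|w_\Omega|^2+h\langle n\rangle\big),$$
where the nonpositive $k_w$ term has been discarded. The second part of $H$ increases by at most
$$hK\sum_j(\hat\sigma_j-m)v_j^2+\tfrac34hk_\sigma m^2+Ch^2(d^{-5}+m^2).$$
The terms containing $\hat\sigma_jv_j^2$ cancel. Moreover, $K|v|^2\ge c_1d^{-5/2}-C$ for some $c_1>0$. Hence, for large $m_0$,
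$$\delta H\le-(c_1-Chm^9)\,hm\,d^{-5/2}+(k_\sigma+1)hm^2+x^\top n+s\langle n\rangle,$$
with $|x|^2\le Chd^{-3}\le Chm^2d^{-5/2}$ and $s=Chd^{-5/2}$.

Apply Lemma 1 with $\theta=c_2/m$ and $\omega=m^2$. If $c_0,c_2$ are small and $m_0$ is large, then $\theta s\le1/4$ and the negative term absorbs $\theta|x|^2+10s$. By induction, $H_k\le Bm^2$ for all $k\le N$, outside an event of probability at most $\exp(-c_2m)+8N\exp(-m/4)$. ∎

**Theorem 1.** Under Assumption 1, the filter (3), (4), (6) satisfies
$$\exp(-Ch^{-1/9})\le\mathcal P_R(h)\le\exp(-ch^{-1/9}).$$

*Proof.* The upper bound is Lemma 4 with $m=c_0h^{-1/9}$.

For the lower bound, again drop the channel index and fix a small $d_*>0$. Constants $C_*$ may depend on $d_*$, but constants $C$ may not. By Lemma 3, with probability bounded away from zero, the recursion reaches time $T/2+O(h)$ with $d\in(d_*/2,d_*)$ and $|\hat\sigma|\le C_*$. Condition on such a state and restart the time index. Define
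$$\psi_k=d_k^{-1/4},\qquad \Lambda_k=\sum_{j<k}h\psi_j^{10},\qquad y_k=\tfrac12\psi_0+\tfrac18\Lambda_k .$$
Let $\tau$ be the first $k$ with $d_k\le h^{4/9}$ or $\psi_k<y_k$.

Before $\tau$ we have $y_k\le\psi_k<h^{-1/9}$ and $\delta y\ge hy^{10}/8$. Doubling from level $y$ thus takes time at most $8y^{-9}+h$. Consequently $h\tau\le C\psi_0^{-9}+ChL<T/4$.

Before $\tau$ we also have $d\le16d_*$ and $|\hat\sigma|\le C_*(1+\Lambda)\le C_*\psi$. Therefore
$$h|w_\Omega|\le C_*h\psi^5\le C_*h^{4/9},\qquad |\alpha|\ge c.\tag{7}$$
Use the shift $\mu_k=B_*\sqrt h\,\psi_k^5\alpha_k/|\alpha_k|^2$ for $k<\tau$, and no shift afterwards. For a sufficiently large constant $B_*$, (5) and (7) give
$$\delta d\le-h\psi^5-\sqrt h\,\alpha^\top\zeta^\circ+Ch\langle n^\circ\rangle .$$
Here we used $h|\mu|^2=o(h\psi^5)$. The function $d^{-1/4}$, extended by $+\infty$ for $d\le0$, is convex. Hence
$$\delta\psi\ge\tfrac14h\psi^{10}+\tfrac14\sqrt h\,\psi^5\alpha^\top\zeta^\circ-Ch\psi^5\langle n^\circ\rangle .$$

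Apply Lemma 1 under $\tilde{\mathbb P}$ to the negative of the last two terms. Take $\omega=\psi_0/2$ and a small $\theta$ independent of $d_*$. For small $d_*$, the compensating terms are at most $h\psi^{10}/8$ per step. With probability at least $3/4$, we then have $\psi_k\ge y_k$ for all $k\le\tau$, and so $d_\tau\le h^{4/9}$.

By (1), with probability at least $1/2$ all $|n_k^\circ|$ are also at most $L$. In that case $d_{\tau-1}\le C_*h^{4/9}$. The cost of the shift is
$$\sum_k|\mu_k|^2\le C_*\Lambda_\tau\le 9C_*h^{-1/9}.$$
By Lemma 2, with $\mathbb P$-probability at least $\exp(-C_*h^{-1/9})$, some $k<\tau$ has $d_k\le C_*h^{4/9}$.

At such a step, (5) and (7) imply failure whenever $n_k$ lies in the unit ball centered at $(B'h^{-1/18}\alpha/|\alpha|,0)$, for a large constant $B'$. This has probability at least $\exp(-C_*h^{-1/9})$. The last-step principle completes the proof. ∎

### B. The Complete Filter

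Define
$$\nu=\max\big\{|\Gamma_i(t,Y)|^2:\ 1\le i\le3,\ 0\le t\le T,\ e_0(Y)\le\rho_0(t)\big\}.$$
It is positive unless $P(t)\equiv p_c$.

**Theorem 2.** Suppose that Assumption 1 holds and $\nu>0$. Then the filter (3), (4), (6) satisfies
$$\lim_{h\to0}\frac{\ln\mathcal P(h)}{\ln^2(1/h)}=-\frac{\kappa}{16\nu}.$$

*Proof.* For any vector $x$,
$$\int_0^hS(u)[x]_\times w_\Omega\,du=(S(h)-\mathbf I)x.\tag{8}$$
Using this in (3) gives
$$z^+=S(h)z-\int_0^hS(u)\big(\kappa f+k_Pz+u(g+b)\big)\,du .$$
Put $\bar\Delta=h^{-1/2}L^{-3/4}$. If $\Delta_i\le\bar\Delta$ for $i=1,2,3$, then $|E_i|\le L/4$ and $h|f|+h|b|=o(1)$. Suppose also that $1+|w_\Omega|\le W$ and $hW(1+|\hat V|)\le1$. Then (3) and (5) give
$$\begin{aligned}\delta z&=-h\kappa f-h\hat V+\sqrt h\,\Gamma\zeta+O(hW+h\langle n\rangle),\\ \hat V_{k+1}&=S(h)(\hat V+hb)+\sqrt h\,\hat R^+Q_a\eta+O(hW+h\langle n\rangle).\end{aligned}\tag{9}$$

*Step 1: control of the velocity.* Set $W=L^{16}$ and $A=W^3$. Apply (1) and Lemma 4 with $m=L^3$. Outside an event of probability $\exp(-cL^3)$, the attitude does not fail, and $1+|w_\Omega|\le W$ and $|n|^2\le L^3$ at every step. The pathwise estimates in Steps 1 and 2 are made outside this event.

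Let $\tau$ be the first step with $|\hat V|>A$ or $\max_{i\ge1}\Delta_i>h^{-1/2}L^{-3}$, counting failure as $\Delta_i=\infty$. Before $\tau$, (9) applies. Each position gap then changes by a factor $1+o(1)$ per step, and $|\delta z|^2\le Ch\langle n\rangle$.

Define
$$q_i=\frac{f_i\beta_i}{A+\beta_i},\qquad F_i(t,z_i)=\int_0^{z_i}q_i(t,u)\,du\ge0,\qquad H=\frac{|\hat V|^2}{2A}+\sum_{i=1}^3F_i .$$
The number $q_i$ has the sign of $f_i$, and $|q_i|\le|f_i|$. From $\partial_zE_i=\Delta_i$ and $\partial_z\ln\Delta_i=2z_i\Delta_i/\rho_i$ we obtain, uniformly in $A$,
$$0\le\partial_zq_i\le C(1+\Delta_i|q_i|),\qquad |\partial_tq_i|\le C\Delta_i|q_i|\le C(1+\partial_zq_i).$$
Integration gives $|\partial_tF_i|\le C(1+|q_i|)$.

The identity $b_i/A-q_i=q_i\beta_i/A$ controls the coupling between position and velocity. Before $\tau$,
$$|\hat V_i(b_i/A-q_i)|+hb_i^2/A\le C\Delta_i|q_i| .$$
Since $S(h)$ is orthogonal, (9) and Taylor's formula now give
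$$\delta H\le h\sum_i|q_i|\big(-\kappa|f_i|+C\Delta_i+CW\big)+ChW+x^\top n+s\langle n\rangle,$$
with $|x|^2\le Ch(1+|q|^2)$ and $s=Ch(1+\sum_i\Delta_i|q_i|)=o(1)$.

Apply Lemma 1 with a small constant $\theta$ and $\omega=A/4$. The drift and the compensating terms total at most
$$h\sum_i|q_i|\big(-\tfrac\kappa2|f_i|+C\Delta_i+CW\big)+ChW .$$
Because $|f_i|=|E_i|\Delta_i$, a bracket is positive only if $|f_i|+\Delta_i\le CW$. Its product with $|q_i|$ is then at most $CW^3/A=C$.

Thus, outside a further event of probability $\exp(-\theta A/4)$,
$$H_k\le CW+A/4<A/2\qquad(k\le\min(\tau,N)).$$
So $\tau\le N$ can only be caused by a position coordinate.

*Step 2: upper bound.* Put $U_i=E_i^2/2$, so that $\partial_zU_i=f_i$. Consider a step before $\tau$ with $\Delta_i\ge A$. There $|E_i|\ge c\ln L$, $|\partial_tU_i|\le C|f_i|$, and $\partial_z^2U_i\le C\Delta_i|f_i|$. By (9),
$$\delta U_i\le-(\kappa-o(1))hf_i^2+x^\top n+s\langle n\rangle .$$
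Here $|x|^2\le(\nu+o(1))hf_i^2$, and $s=Ch\Delta_i|f_i|$ is both $o(hf_i^2)$ and $o(1)$.

Fix $\theta<2\kappa/\nu$, and apply Lemma 1 from every starting step and for every $i$. Outside an event of probability $3N\exp(-\theta\omega)$, no $U_i$ rises by more than $\omega$ along a run of consecutive such steps.

A maximal run begins with $\Delta_i\le2A$, hence with $U_i=O(\ln^2L)$. To cause $\tau$, it must reach $U_i\ge(1-o(1))L^2/32$. Therefore $\limsup L^{-2}\ln\mathcal P(h)\le-\theta/32$. Now let $\theta\uparrow2\kappa/\nu$.

*Step 3: reversing the drift.* For the lower bound we reverse the restoring drift, a familiar device in exit problems [15]. Fix $\epsilon\in(0,1/2)$. Choose $i$, $t_*\in(0,T)$, and $Y_*$ strictly inside the attitude funnel with $|\Gamma_i(t_*,Y_*)|^2>(1-\epsilon)\nu$. Fix a curve to $Y_*$ as in Lemma 3, with terminal adaptive state $\sigma_*$.

In the variables $(t,Y,\hat\sigma,(z_j)_{j\ne i})$, take a ball of small radius $3\varrho$ about $(t_*,Y_*,\sigma_*,0)$. On it, the same inequality holds, $t<T$, and all gaps other than $d_i$ are bounded below. Constants $C$ may depend on this ball, but not on the small number $d_*$ chosen next.

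By Lemma 3, with probability bounded away from zero, the filter enters the concentric ball of radius $\varrho$ with $|\hat V|\le1$, $z_i>0$, and $d_i\in(d_*/2,d_*)$. Condition on such a state and restart the time index. Write $E,\Delta,f,U$ for the quantities of coordinate $i$, and $E_{\rm in}$ for the starting value of $E$. Put
$$Z_k=\Big(t_k,Y_k,\hat\sigma_k,(z_{j,k})_{j\ne i},\ \hat V_k-\sum_{l<k}hb_l\Big),\qquad \Lambda_k=\sum_{l<k}h\Delta_lf_l ,$$
where $l$ indexes time. Let $\tau$ be the first step at which one of the following occurs:

- (i) $\Delta>\bar\Delta$, or coordinate $i$ fails;
- (ii) $|Z_k-Z_0|>\varrho$;
- (iii) $E_k<\frac12E_{\rm in}+\frac\kappa2\Lambda_k$.

Since $Z$ contains time, $\tau$ occurs before time $T$. Before $\tau$, the correction $w_\Omega$ is bounded, $E\ge E_{\rm in}/2$ is large, and
$$|\hat V|\le C+C\Lambda\le CE\le\Delta .$$
So (9) holds with $W=C$.

Use the shift $\mu_k=2\kappa\sqrt h\,f\,\Gamma_i^\top/|\Gamma_i|^2$ for $k<\tau$. With $\bar z=z_i/\rho_i$, and using $h|\mu|^2=o(h\Delta)$, we get
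$$J_k:=\rho_i(t_k)\,\delta\bar z=\kappa hf+\sqrt h\,\Gamma_i\zeta^\circ+O(h\Delta+h\langle n^\circ\rangle).\tag{10}$$
For small $d_*$, (10) and (1) imply
$$\tilde{\mathbb E}[J_k\mid\mathcal F_k]\ge(1-\epsilon)\kappa hf\quad(k<\tau),\qquad \tilde{\mathbb E}\max_{k<\tau}|J_k|\le C\sqrt{hL}.\tag{11}$$

*Step 4: the shifted process reaches (i).* Sum $\delta\bar z$ up to $\tau$. Since $\bar z_{\tau-1}-\bar z_0\le Cd_*$, (11) gives $\tilde{\mathbb E}\sum_{k<\tau}hf\le Cd_*$.

By (5), (6), and (9), each increment of $Z$ has conditional mean $O(hf)$ and conditional variance $O(h)$. As $f\ge1$, it follows that $\tilde{\mathbb E}|Z_\tau-Z_0|\le C\sqrt{d_*}$. Thus (ii) has probability at most $C\sqrt{d_*}$.

The event that all $|n_k^\circ|\le L^{2/3}$ has $\tilde{\mathbb P}$-probability $1-o(1)$. On it, $\Delta|J|=o(1)$ before $\tau$. Convexity of $\operatorname{artanh}$ on $[0,1)$ then gives
$$\delta E\ge\Delta J\ge\kappa h\Delta f-Ch\Delta^2+\sqrt h\,\Delta\Gamma_i\zeta^\circ-Ch\Delta\langle n^\circ\rangle .$$
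Apply Lemma 1 with $\theta=1$ and $\omega=E_{\rm in}/2$. All compensating terms are $O(h\Delta^2)=O(h\Delta f/E)$. So (iii) has probability at most $\exp(-E_{\rm in}/2)+o(1)$.

For small $d_*$, the event
$$\mathcal E=\{\Delta_k\ge\bar\Delta/2\text{ for some }k<\tau\}$$
therefore satisfies $\tilde{\mathbb P}(\mathcal E)\ge1-\epsilon$.

*Step 5: cost of the shift.* Since $U$ is convex in $\bar z$, we have $\delta U\ge fJ$. Hence
$$\sum_{k<\tau}f_kJ_k\le U_{\tau-1}+f_{\tau-1}|J_{\tau-1}|\le \frac{L^2}{32}+L\bar\Delta\max_{k<\tau}|J_k| .$$
Taking expectations and using (11) gives
$$\frac12\tilde{\mathbb E}\sum_k|\mu_k|^2=2\kappa^2\,\tilde{\mathbb E}\sum_{k<\tau}\frac{hf^2}{|\Gamma_i|^2}\le\frac{(\kappa+o(1))L^2}{16\nu(1-\epsilon)^2}.$$

At a step witnessing $\mathcal E$, both $d_i$ and $hf$ are $O(\sqrt hL^{3/4})$. By (9), failure follows if $n_k$ lies in the unit ball centered at $(B'L^{3/4}\Gamma_i^\top/|\Gamma_i|,0)$, for a large constant $B'$. This has probability at least $\exp(-CL^{3/2})$.

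Lemma 2 and the last-step principle yield
$$\liminf_{h\to0} L^{-2}\ln\mathcal P(h)\ge-\frac{\kappa}{16\nu(1-\epsilon)^3}.$$
Let $\epsilon\downarrow0$. ∎

**Remark 2.** The limit does not involve the accelerometer noise, the position funnels, or any gain other than $\kappa$. If $Q=q\mathbf I$, then $\nu$ lies between $\frac23q^2\max|\ell|^2$ and $q^2\max|\ell|^2$. Doubling the lever arm $\ell$ between the vehicle and the features divides the exponent by four.

## VI. The Limit of Static Barrier Designs

The framework of [1] permits other error transformations, so one may try a steeper barrier. A very steep barrier, however, throws the estimate across the funnel in a single update. This section finds the exact balance between the two effects. The funnel radii are now constant.

**Definition 2.** A filter (3), (4) is *static* if its correction laws do not depend on $h$ and $w_\Omega=w(Y)$ for a Borel function $w$ on the attitude funnel. Its position and velocity corrections are otherwise arbitrary.

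This class contains the filter of [1] with any error transformation and with $\hat\sigma$ held at zero. No continuity, monotonicity, or gradient structure is required of $w$.

Let $r:[1,\infty)\to(0,1/2]$ be nonincreasing, with $r(s)\to0$ and $r(2s)\ge cr(s)$. Put $\lambda=\ln(1/r)$. Then $\lambda(2s)\le\lambda(s)+C$ and $\lambda(s)=O(1+\ln s)$.

**Theorem 3.** Suppose that Assumption 1 holds, the funnels are constant, and $r$ is as above.

(a) If $\int_1^\infty r/\lambda=\infty$, every static filter satisfies
$$\liminf_{h\to0}\frac{h\ln(1/\mathcal P(h))}{r(L)^2}=0 .$$

(b) If $\int_1^\infty r/\lambda<\infty$, some static filter with continuous memoryless corrections satisfies $\mathcal P(h)\le\exp(-r(L)^2/h)$ for all sufficiently small $h$.

*Proof of (a).* It suffices to make the attitude recursion fail. For a large integer $m$, put $I_m=[\exp(-m-1),\exp(-m)]$ and $\varrho=r(m)^3$. Classify rotations as follows.

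- A point of the funnel is *weak* if $|w|<\varrho\exp(m)$.
- A point of the funnel is *effective* if $\varrho\exp(m)\le|w|\le8\pi\exp(m)$.
- All other rotations, including those outside the funnel, are *terminal*.

*Step 1: terminal points cause failure.* Call $Y$ *fatal for $h$* if it is outside the funnel or its update has angle at least $(\pi+\vartheta)/2$. A fatal state has already failed, or it fails at the next step with probability at least $1/2$.

For a unit vector $v$, the curve $u\mapsto\exp(u[v]_\times)Y$ has period $2\pi$. It passes through a half-turn, because the scalar part of its quaternion changes sign over a period. Its angle is therefore at least $(\pi+\vartheta)/2$ on an arc of length $\pi-\vartheta$.

If $|w(Y)|>8\pi\exp(m)$, then $h|w(Y)|$ covers more than two periods as $h$ runs through $I_m$. Every terminal point is thus fatal for at least a fixed positive fraction of $I_m$.

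*Step 2: effective sets are often small.* Let $Y_0$ be the initial error. Parametrize $\mathbb{SO}(3)$ by
$$(u,v)\in(0,2\pi)\times\mathbb S^2\ \longmapsto\ \exp(u[v]_\times)Y_0 .$$
This map is Lipschitz and two-to-one, with Jacobian $4\sin^2(u/2)$. Let $a_m$ be the $du\,dv$ measure of the effective parameters.

Fix a point, and let $m_1$ be the first large index at which it is effective. Any later such index satisfies $m-m_1\le3\lambda(m)+\ln(8\pi)$. This forces $m\le2m_1$, and hence $\lambda(m)\le\lambda(m_1)+C$. There are at most $C\lambda(m_1)$ such indices, so the sum of $1/\lambda(m)$ over them is bounded by a constant.

Integration over the parameters gives $\sum_ma_m/\lambda(m)<\infty$. Since $\sum_mr(m)/\lambda(m)=\infty$,
$$\liminf_{m\to\infty}a_m/r(m)=0.\tag{12}$$

*Step 3: a path that skips effective points.* By averaging, there is a cap $\mathcal C\subset\mathbb S^2$ of radius $\varrho$ above which the effective parameters have measure at most $a_m|\mathcal C|/(4\pi)$. Consider the cells
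$$[j\varrho,(j+1)\varrho)\times\mathcal C,\qquad j=1,\dots,J,$$
ending with the cell where the central ray meets a half-turn. This happens at some $u\in[\pi-\vartheta,\pi+\vartheta]$. So $J\le2\pi/\varrho$, and the last cell lies outside the funnel.

Call a cell *blocked* if more than one third of it is effective. At most $a_m/\varrho$ cells are blocked. Go through the other cells in order, and stop at the first one of which at least a third is terminal. At least a third of each earlier unblocked cell is weak.

Let $\mathcal T_1,\dots,\mathcal T_l\subset\mathbb{SO}(3)$ be the images of these weak parts, followed by the image of the final terminal part. Each has volume at least $c\varrho^5$. By Step 1 and Fubini's theorem, there is an $h\in I_m$ for which the fatal part of $\mathcal T_l$ also has volume at least $c\varrho^5$. Fix this $h$.

The update moves a weak point by at most $\varrho$. For large $m$, the same is true of $Y_0$. Thus the prediction that enters $\mathcal T_j$ has to cover a distance $D_j\le C(1+g_j)\varrho$, where $g_j$ is the number of blocked cells just skipped. Since $\sum_jg_j\le a_m/\varrho$,
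$$\sum_jD_j^2\le C(\varrho+a_m^2).$$

By (4), the predicted error has density at least $\exp(-CD^2/h)$ at distance $D$ from $Y^+$. Indeed, the required vector $h\Omega_m$ has length at most $D+Ch$, and the exponential map has Jacobian at most one.

The number $J$ is polynomially bounded in $m$, so $J<N$. Multiplying the transition bounds gives
$$\mathcal P(h)\ge\tfrac12(c\varrho^5)^J\exp\big(-C(\varrho+a_m^2)/h\big).$$
The logarithm of the prefactor is also polynomially bounded in $m$. Hence
$$h\ln(1/\mathcal P(h))\le C\big(r(m)^3+a_m^2\big).$$
Since $r(L)\ge cr(m)$, (12) proves (a).

*Proof of (b).* For a constant $B$ chosen below, put $D(s)=B\int_s^\infty r/\lambda$. Define a continuous nonincreasing barrier by
$$\varphi(D(s))=\exp(s)\quad(s\ge1),\qquad \varphi(d)=\exp(1)\quad(d\ge D(1)).$$
Use the corrections
$$w_\Omega=-\varphi(d_0)\Upsilon,\qquad w_V=[p_c-z]_\times w_\Omega-\big(\varphi(d_i)z_i\big)_{i=1}^3,\qquad w_a=-g-k_az .$$
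The attitude update now rotates about $p_c-z$ instead of $p_c$, so it does not rotate the position error. By (8),
$$z^+=z-\int_0^hS(u)\Big(\big(\varphi(d_i)z_i\big)_{i=1}^3+u(g+k_az)\Big)du.\tag{13}$$

Write $r=r(L)$ and $\lambda=\lambda(L)$. Put $D_1=D(L-3\lambda/4)$ and $D_2=D(L-2\lambda/3)$. Both tend to zero. Since $r(s)/\lambda(s)$ is nonincreasing,
$$h\varphi(D_1)=r^{3/4},\qquad h\varphi(D_2)=r^{2/3},\qquad D_1-D_2\ge Br/12 .$$

Suppose that all four gaps are at least $D_2$, as they are initially. Then (2) and (13) give
$$e_0^+=e_0-\tfrac12h\varphi(d_0)|\Upsilon|^2+O(r^{4/3}),\qquad z_i^+=(1-h\varphi(d_i))z_i+O(r^{4/3}).$$
A gap of at least $D_1$ loses at most $Cr^{4/3}$. A gap in $[D_2,D_1]$ gains at least $cr^{3/4}-Cr^{4/3}$. In both cases, the updated gap is at least $D_2+Br/13$.

Now suppose that $\sqrt h|n_k|\le3r$ for all $k<N$. By (3) and (4), $|\hat V|$ grows by at most $Cr$ per step, so $h|\hat V^+|\le Cr$ up to time $T$. By (5), a prediction then changes each gap by at most $C_1r$, where $C_1$ does not depend on $B$.

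Take $B=13C_1$. By induction, all gaps remain at least $D_2$. Finally, (1) gives
$$\mathcal P(h)\le8N\exp\big(-9r^2/(4h)\big)\le\exp(-r^2/h).\qquad∎$$

**Corollary 1.** Under Assumption 1 with constant funnels, no static filter satisfies $\mathcal P(h)\le\exp(-c/(hL^2))$ for some $c>0$ and all small $h$. For every $\epsilon>0$, a static filter with $\ln\ln\varphi(d)\asymp d^{-1/\epsilon}$ as $d\to0$ satisfies
$$\mathcal P(h)\le\exp\Big(-\frac1{hL^2(\ln L)^{2\epsilon}}\Big)$$
for all small $h$.

*Proof.* For large $s$, take $r(s)=1/s$ in Theorem 3(a) and $r(s)=s^{-1}(\ln s)^{-\epsilon}$ in Theorem 3(b). In the second case, $D(s)\asymp(\ln s)^{-\epsilon}$. ∎

**Remark 3.** Theorem 3(a) limits the practice of designing one barrier and then sampling it. It is not an information-theoretic bound. An update that directly resets the pose from the exact features fails with probability at most $\exp(-c/h)$, by the prediction estimate above with $r$ a small constant. Part (a) also makes no claim about adaptive attitude corrections. As in [1], no funnel is imposed on the velocity error, and part (b) claims none.

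## VII. Conclusion

With Gaussian IMU noise, exact features, and Assumption 1, sampling turns the guarantee of [1] into a positive failure probability whose logarithm has been determined asymptotically. The weakest part of the algorithm is its position channel, which gyroscope noise reaches through the lever arm to the features. The attitude channel is much more reliable, with exponent of order $h^{-1/9}$.

For constant funnels, a static redesign raises the exponent of the complete filter from order $\ln^2(1/h)$ to nearly $h^{-1}\ln^{-2}(1/h)$. The integral test identifies exactly where this improvement stops. All results are asymptotic as $h\to0$ and do not certify a particular sampling rate.
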